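\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Sharp Query Bounds for Exact Identification in\\ Weak Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many subset selection tasks, the \textsc{Greedy} algorithm finds the best $k$ of $m$ elements exactly, at a cost of about $mk$ function evaluations. Hashemi, Vikalo, and de Veciana showed that this ability is lost when each iteration searches a uniform sample of $o(m)$ elements. We extend their impossibility result to all randomized algorithms and determine the tradeoff. On submodular instances that \textsc{Greedy} solves exactly, the best worst-case success probability with $kr$ queries lies between $r^k/(m)_k$ and $(r+10)^k/(m)_k$, where $(m)_k$ is the falling factorial and $6k\le r\le m-k+1$. Fixed-size sampling is therefore minimax optimal up to ten samples per iteration. For $k\to\infty$ and $k=o(m)$, constant success probability requires $(1-o(1))mk$ queries. On its most favorable instances, greedy search with uniform sampling has a sharp threshold at $(\frac12+o(1))m\log^2k$ queries. We also show that the cost falls from order $mk$ to order $m$ when the selection margin crosses the weak-submodularity constant, provided the gains have bounded range. Finally, we show that sampling can fail in noiseless sparse recovery where \textsc{Greedy} succeeds.
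\end{abstract}

\begin{IEEEkeywords}
weak submodular optimization, greedy algorithms, query complexity, exact identification
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
We consider the task of finding the exact maximizer of a monotone weak submodular function among subsets of at most $k$ out of $m$ elements. The task is intractable in general, but \textsc{Greedy} \cite{nwf} solves it in important cases, including sparse recovery with incoherent dictionaries \cite{tropp} and perturbation-stable instances \cite{crv}. It does so with about $mk$ function evaluations. When an approximate solution is enough, random sampling reduces the cost to $O(m\log\frac1\epsilon)$ \cite{mirza,bfs}. Our question is whether any comparable saving is possible for exact identification.

Hashemi, Vikalo, and de Veciana \cite{hvd} studied this question for algorithms whose $i$th iteration searches a uniform sample of size $r_i$. Their main theorem \cite[Theorem 2]{hvd} states that the success probability vanishes if $r_i/m\to0$; the proof bounds it by approximately $r_{k-1}/m$. As a remedy they proposed Progressive Stochastic Greedy (\textsc{Psg}), whose increasing schedule meets a necessary condition for success with $O(m\log^2k)$ queries. They asked whether \textsc{Psg} and \textsc{Greedy} identify the optimum under the same conditions.

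Our main contribution, Theorem~\ref{thm:main}, removes all restrictions on the algorithm. Any randomized method that evaluates $Q$ adaptively chosen sets succeeds with probability at most
\[
\frac{(\max\{Q/k,\,6k\}+10)^k}{m(m-1)\cdots(m-k+1)}
\]
on some submodular instance that \textsc{Greedy} solves. In the stated range of sample sizes, sampling a fixed number $Q/k\ge 6k$ of elements attains this expression without the additive $10$. It follows that $o(mk)$ queries give exponentially small success probability when $k/m$ is bounded away from one. For large $k=o(m)$, the cost of \textsc{Greedy} is optimal including its leading constant. The question in \cite{hvd} thus has a negative answer, for \textsc{Psg} and for every other method with $o(mk)$ queries.

A bound on all algorithms has to be a worst-case bound, whereas the theorem in \cite{hvd} applies to every instance. Our second contribution, Theorem~\ref{thm:every}, sharpens it in that form as well. We replace the bound of order $r/m$ by $\exp(-\Omega(\min\{k,m/r\}))$ and locate the total budget at which the best schedule begins to succeed.

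Next, we ask how much slack in the choices of \textsc{Greedy} makes acceleration possible. Theorem~\ref{thm:margin} shows that the critical margin equals the weak-submodularity constant. Finally, we show that the failure of sampling also occurs in sparse support selection with Gaussian measurements.

\subsection{Related Work}
Most query lower bounds for cardinality-constrained submodular maximization concern approximation. Kuhnle \cite{kuhnle} and Li et al.\ \cite{lfkk} proved an $\Omega(m/k)$ bound for any constant ratio, and Peng and Rubinstein \cite{pr} raised it to $\tilde\Omega(m)$. Jiang et al.\ \cite{jiang} showed that deterministic algorithms need $\Omega(m^{4/3})$ queries to guarantee the ratio $1-1/e$. Exact maximization of an arbitrary submodular function requires exponentially many queries (see, e.g., \cite{bdk}), but \textsc{Greedy} fails on the instances that prove this. To our knowledge, no superlinear bound for general randomized algorithms was known under the promise that \textsc{Greedy} is exact.

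Our proofs use several existing ideas. The hard instances reveal their solution in layers, as do those of Chakrabarty et al.\ \cite{cgjs} for submodular minimization. To stop an algorithm from recognizing the best candidate, we use uniform variables with a Pareto-distributed scale. This device comes from Ferguson's treatment of the game of googol \cite{ferguson}, which builds on work of Stewart. Theorem~\ref{thm:every} starts from the product formula in \cite[Lemma 1]{hvd}.

Recovery by approximately greedy choices was studied by Tropp \cite{tropp} and by Chatziafratis, Roughgarden, and Vondr\'ak \cite{crv}. The algorithm in Theorem~\ref{thm:margin} is the threshold method of Badanidiyuru and Vondr\'ak \cite{bv}, with the analysis of a single step given by Kuhnle et al.\ \cite{ksct}. The new part of that theorem is the lower bound.

\subsection{Organization}
Section~\ref{sec:back} fixes the model. Section~\ref{sec:succ} bounds the success probability, first for all algorithms and then for uniform sampling on every instance. Section~\ref{sec:margin} treats margins, Section~\ref{sec:app} treats sparse support selection, and Section~\ref{sec:conc} concludes.

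\section{Background}\label{sec:back}
\subsection{Notation}
Calligraphic letters denote sets, and bold letters denote vectors and matrices. We write $\cS+j$ for $\cS\cup\{j\}$, $x_+$ for $\max\{x,0\}$, and $(m)_k$ for $m(m-1)\cdots(m-k+1)$. The indicator function is $\ind(\cdot)$, and logarithms are natural.

\subsection{Weak Submodular Maximization}
Let $|\cX|=m>k\ge1$, and let $f:2^{\cX}\to\mathbb R$ be monotone with $f(\emptyset)=0$. The gain of $j\notin\cS$ is $f_j(\cS)=f(\cS+j)-f(\cS)$. The weak-submodularity constant $c_f$ is the least $c\ge1$ such that $f_j(\cT)\le cf_j(\cS)$ whenever $\cS\subseteq\cT$ and $j\notin\cT$. Submodularity is the case $c_f=1$.

We assume throughout that the problem $\max_{|\cS|\le k}f(\cS)$ has a unique solution $\cS^\star$, which then has size $k$. A \emph{$Q$-query algorithm} evaluates $f$ on at most $Q$ sets in every run. The sets may have any size and may be chosen adaptively and at random. The algorithm \emph{succeeds} if it outputs $\cS^\star$.

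\subsection{\textsc{Greedy} with Random Sampling}
Fix a schedule of integers $1\le r_i\le m-i$, for $i=0,\dots,k-1$, and let $\cS^{(0)}=\emptyset$. In iteration $i$, \textsc{Sampled-Greedy} draws $r_i$ elements of $\cX\setminus\cS^{(i)}$ uniformly without replacement. It adds a sampled element of largest gain to obtain $\cS^{(i+1)}$. The total cost is $\sum_ir_i$ queries.

A constant schedule gives \textsc{Stochastic-Greedy} \cite{mirza}. The schedule $r_i=\frac{m}{k-i}\log\frac1\epsilon$, rounded and truncated, gives \textsc{Psg}. The schedule $r_i=m-i$ gives \textsc{Greedy}, whose cost is
\[
Q_g=k\Big(m-\frac{k-1}{2}\Big).
\]

\section{Analysis of Success Probability}\label{sec:succ}
To compare an algorithm with \textsc{Greedy}, we evaluate it only on instances that \textsc{Greedy} solves.

\begin{definition}
Let $\cG(m,k)$ be the class of monotone submodular instances on which \textsc{Greedy} succeeds under every tie-breaking rule. The minimax success probability is
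\[
P^\star(Q)=\sup_{\textsc{Alg}}\ \inf_{f\in\cG(m,k)}\Pr(\textsc{Alg}\text{ succeeds on }f),
\]
where the supremum is over $Q$-query algorithms.
\end{definition}

\subsection{A Bound for All Algorithms}
We construct a random instance. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be a uniformly random sequence of distinct elements, and put $\cA_i=\{\sigma_1,\dots,\sigma_i\}$. Independently for each $i=1,\dots,k$, draw $\theta_i$ with density $\theta^{-2}$ on $[1,\infty)$. Set $h(\cA_i)=\theta_i$, and give every other set $\cS$ of size $i$ an independent value $h(\cS)$ that is uniform on $(0,\theta_i)$. Put $h=0$ on all remaining sets, and define
\begin{equation}\label{eq:hard}
f(\cS)=|\cS|\,(2m+1-|\cS|)+\frac{h(\cS)}{1+h(\cS)}.
\end{equation}

Every gain at a set of size $s$ lies in $(2(m-s)-1,\,2(m-s)+1)$. These intervals are positive, disjoint, and decreasing in $s$, so $f$ is strictly monotone and submodular. Moreover, $\cA_i$ is the unique best set of size $i$. Hence \textsc{Greedy} visits $\cA_1,\dots,\cA_k=\cS^\star$, and $f\in\cG(m,k)$.

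The next lemma says that $q$ queries of a given size provide a likelihood ratio of at most $q+1$ in favor of the best set among them.

\begin{lemma}\label{lem:lr}
The success probability of a deterministic $Q$-query algorithm on the random instance \eqref{eq:hard} is at most
\begin{equation}\label{eq:lr}
\frac1{(m)_k}\max\sum_{\sigma:\,\cA_k=\hat\cS}\ \prod_{i=1}^k\big(1+q_i\,\ind(\cA_i=\cT_i)\big).
\end{equation}
The maximum is over sets $\hat\cS$ of size $k$, sets $\cT_i$ of size $i$, and integers $q_i\ge0$ with $\sum_iq_i\le Q$.
\end{lemma}

\begin{proof}
Querying $f$ is equivalent to querying $h$. We may assume that the algorithm queries only sets of sizes $1,\dots,k$, never repeats a query, makes the same number of queries in every run, and outputs a set of size $k$.

The vector $\mathbf x$ of answers determines the queried sets and the output $\hat\cS(\mathbf x)$. Partition the answer vectors according to the sequence of queried sets. On each part, the density $\varphi_\sigma(\mathbf x)$ of the answers given $\sigma$ equals the joint density of the values of those fixed sets. Define $\varphi_0(\mathbf x)$ in the same way for a reference model in which \emph{all} sets of size $i$ receive independent uniform values on $(0,\theta_i)$. Both densities factor over the sizes.

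Suppose that $q_i\ge1$ sets of size $i$ are queried. Let $y$ be their largest value, attained at $\cT_i$; ties have probability zero. The corresponding factor of $\varphi_0$ is
\[
\int_{\max\{1,y\}}^\infty\theta^{-q_i}\theta^{-2}\,d\theta
=\frac{\max\{1,y\}^{-q_i-1}}{q_i+1}.
\]
If $\cA_i$ is not queried, $\varphi_\sigma$ has the same factor. If $\cA_i$ is queried, its value equals $\theta_i$, and the factor of $\varphi_\sigma$ is
\[
\ind(\cA_i=\cT_i)\,\ind(y\ge1)\,y^{-2}\,y^{-(q_i-1)}.
\]
In both cases the ratio of the factors is at most $1+q_i\ind(\cA_i=\cT_i)$. This also holds when $q_i=0$, with $\cT_i$ arbitrary. The success probability equals
\[
\frac1{(m)_k}\int\sum_{\sigma:\,\cA_k=\hat\cS(\mathbf x)}\varphi_\sigma(\mathbf x)\,d\mathbf x.
\]
Inserting the bound on $\varphi_\sigma/\varphi_0$ and using $\int\varphi_0=1$ proves the claim.
\end{proof}

Lemma~\ref{lem:lr} eliminates adaptivity and leaves a count of the orderings of one set. Carrying out the count gives the main result.

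\begin{theorem}\label{thm:main}
For every integer $Q\ge0$ and every real $r\ge\max\{Q/k,6k\}$,
\begin{equation}\label{eq:upper}
P^\star(Q)\le\frac{(r+10)^k}{(m)_k}.
\end{equation}
If $r$ is an integer with $6k\le r\le m-k+1$, then
\begin{equation}\label{eq:sandwich}
\frac{r^k}{(m)_k}\le P^\star(kr)\le\frac{(r+10)^k}{(m)_k},
\end{equation}
and \textsc{Stochastic-Greedy} with sample size $r$ guarantees the lower bound.
\end{theorem}

\begin{proof}
For \eqref{eq:upper}, average over the random instance and fix the internal randomness of the algorithm. It then suffices to bound \eqref{eq:lr}.

Bound the factor with $i=k$ by $1+q_k$, and expand the other factors. The terms are indexed by subsets $\{i_1<\dots<i_{s-1}\}$ of $\{1,\dots,k-1\}$. Put $i_0=0$, $i_s=k$, and $g_l=i_l-i_{l-1}$. The number of orderings of $\hat\cS$ with $\cA_{i_l}=\cT_{i_l}$ for all $1\le l<s$ is either zero or $\prod_{l=1}^sg_l!$.

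The coefficient of this term is $q_{i_1}\cdots q_{i_{s-1}}(1+q_k)$, a product of $s$ numbers whose sum is at most $Q+1\le kr+1$. Since $q\le(r/e)e^{q/r}$ for all $q\ge0$, the coefficient is at most $(r/e)^se^{k+1/r}$. By Lemma~\ref{lem:aux} in the Appendix, the sum in \eqref{eq:lr} is at most
\[
e^{k+1/r}\sum_{s=1}^k\ \sum_{\substack{g_1+\dots+g_s=k\\ g_l\ge1}}\Big(\frac re\Big)^s\prod_{l=1}^sg_l!
\le r^ke^{1/r}\Big(1+\frac{10}r\Big)^{k-1}\le(r+10)^k.
\]

For the lower bound, the sample in iteration $i$ contains an element of globally largest gain with probability at least $r/(m-i)$, whatever the history. If this happens in every iteration, the run is a run of \textsc{Greedy} and therefore succeeds.
\end{proof}

The two sides of \eqref{eq:sandwich} differ by a factor of at most $e^{10k/r}$, which tends to one when $k=o(r)$. In the worst case, increasing schedules, nonuniform sampling, and backtracking together gain no more than ten extra samples per iteration would. The lower bound does not use submodularity, so Theorem~\ref{thm:main} also holds if $\cG(m,k)$ is enlarged to allow $c_f\le c$, for any $c\ge1$.

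\begin{corollary}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item Fix $\delta>0$. If $k\to\infty$, $k\le(1-\delta)m$, and $Q=o(mk)$, then $P^\star(Q)\le e^{-\Omega(k)}$.
\item If $P^\star(Q)\ge p>0$, then
\[
\max\{Q,6k^2\}\ge Q_g-m\log\frac1p-10k-\frac{k^3}{2m}.
\]
\item Uniformly over $k\le m/2$ and $Q\le mk$, we have $P^\star(Q)^{1/k}=\Theta\big(\frac{Q}{mk}+\frac km\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, put $k'=\min\{k,\lfloor(m-k)/20\rfloor\}=\Omega(k)$ and $m'=m-k+k'$. Take the instance \eqref{eq:hard} with parameters $(m',k')$, and adjoin $k-k'$ known elements, each with additive weight $(m+1)^2$. These elements belong to the optimum, and \textsc{Greedy} selects them first. The new instance lies in $\cG(m,k)$, and a query to it can be answered by one query to the old instance. For large $m$, we have $\max\{Q/k',6k'\}+10\le(m-k)/2$. Since $(m')_{k'}\ge(m-k)^{k'}$, the proof of Theorem~\ref{thm:main} bounds the success probability by $2^{-k'}$.

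For the second statement, let $G=((m)_k)^{1/k}\le m$ and $\bar m=Q_g/k\ge m/2$. Pairing opposite factors of $(m)_k$ gives
\[
G\ge\sqrt{\bar m^2-k^2/4}\ge\bar m-\frac{k^2}{2m}.
\]
By \eqref{eq:upper},
\[
\max\{Q/k,6k\}+10\ge p^{1/k}G\ge G-\frac mk\log\frac1p.
\]
Multiplying by $k$ gives the claim.

In the third statement, the upper bound follows from \eqref{eq:upper} and $(m)_k\ge(m/2)^k$. A random guess succeeds with probability $\binom mk^{-1}\ge(k/(em))^k$. If $Q\ge k$, then \textsc{Stochastic-Greedy} with $r=\min\{\lfloor Q/k\rfloor,m-k+1\}\ge Q/(2k)$ succeeds with probability at least $(Q/(2mk))^k$. The better of these methods gives the lower bound.
\end{proof}

Consider a fixed target probability $p$, and let $k\to\infty$. By Corollary~\ref{cor:main}, every algorithm needs $(1-o(1))mk$ queries when $k=o(m)$. When $k\le m^{2/3}$, it needs $Q_g-O(m)$ queries, so it can save only the cost of a constant number of \textsc{Greedy} iterations.

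\subsection{A Sharp Threshold for Uniform Sampling}
We now return to the setting of \cite{hvd}, where the algorithm is \textsc{Sampled-Greedy} and the instance is arbitrary. Let $N=m-k+1$. Let $\bar P(Q)$ be the largest success probability of \textsc{Sampled-Greedy} over all instances and all schedules with $\sum_ir_i\le Q$.

\begin{theorem}\label{thm:every}
If $r_i\le\phi N$ for all $i$, where $0<\phi<1$, then on every instance
\begin{equation}\label{eq:fixed}
\Pr(\cS^{(k)}=\cS^\star)\le\exp\Big(-\frac{1-\phi}{\phi}\big(1-e^{-k\phi}\big)\Big).
\end{equation}
Moreover, the following hold as $k\to\infty$ with $k=o(m)$.
\begin{enumerate}
\item If $Q=\frac{\alpha^2}2N\log^2k$ for a fixed $\alpha\in(0,1)$, then
\[
\bar P(Q)=\exp\big(-(\alpha+o(1))\,k^{1-\alpha}\log k\big).
\]
\item If $Q=N\big(\frac12\log k+\log\log k+z\big)\log k$ for a fixed $z\in\mathbb R$, then
\[
\bar P(Q)\to\exp(-e^{-z}).
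\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that no error has occurred and $j$ optimal elements remain. The next sample is drawn from $N+j-1$ elements, and it misses all $j$ optimal ones with probability
\[
\nu_j=\prod_{l=0}^{j-1}\Big(1-\frac{r_{k-j}}{N+l}\Big)_+.
\]
A miss is fatal, so the success probability is at most $\prod_j(1-\nu_j)$. Equality holds for $f(\cS)=|\cS\cap\cS^\star|$. With $x_j=\min\{1,r_{k-j}/N\}$, we have
\begin{equation}\label{eq:miss}
(1-x_j)^j\le\nu_j\le\exp\Big(-\frac{j\,r_{k-j}}{N+j-1}\Big).
\end{equation}
Hence the success probability is at most $\exp(-\sum_j(1-x_j)^j)$. When all $x_j\le\phi$, summing a geometric series gives \eqref{eq:fixed}.

We prove the two asymptotic claims together. Put $\lambda=k^{1-\alpha}$ in the first case and $\lambda=e^{-z}/\log k$ in the second. Define
\[
j_0=\max\{2,\lceil\lambda\rceil\},\qquad
H=\sum_{j=j_0}^k\frac1j,\qquad
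F=\sum_{j=j_0}^k\frac{\log(j/\lambda)}j.
\]
Comparison with integrals gives $H=\alpha\log k+O(1)$ in the first case and $H=\log k+O(1)$ in the second. In both cases $F=Q/N+O(\log\log k)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
-\log\bar P(Q)=(1+o(1))\lambda H.
\end{equation}

First, consider any schedule of cost at most $Q$. For $j\ge j_0$, the function $(1-x)^j+\lambda x$ is minimized on $[0,1]$ at $1-x=(\lambda/j)^{1/(j-1)}$. Writing $w_j=(1+\log(j/\lambda))/j$, we get
\[
(1-x_j)^j+\lambda x_j
\ge\lambda\Big[1-\Big(1-\frac1j\Big)\Big(\frac\lambda j\Big)^{1/(j-1)}\Big]
\ge\lambda(1-e^{-w_j})
\ge\lambda\Big(w_j-\frac{w_j^2}2\Big).
\]
Summing over $j\ge j_0$, we have $\sum w_j=H+F$, $\sum w_j^2=O((\log\log k)^2)$, and $\sum x_j\le Q/N$. Thus $\sum_j(1-x_j)^j\ge(1-o(1))\lambda H$, which is one direction of \eqref{eq:goal}.

Next, fix $\eta>0$ and put $\mu=e^\eta\lambda$. Choose
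\begin{equation}\label{eq:schedule}
r_{k-j}=\big\lceil(N+j-1)\min\{1,y_j\}\big\rceil,
\qquad y_j=\frac1j\log\Big(1+\frac j\mu\Big).
\end{equation}
By \eqref{eq:miss}, $\nu_j\le\mu/(j+\mu)$; if $y_j\ge1$, then in fact $\nu_j=0$. Consequently,
\[
-\log\prod_{j=1}^k(1-\nu_j)\le\sum_{j=1}^k\log\Big(1+\frac\mu j\Big)\le\mu H+O(\mu).
\]
Here the terms with $j<j_0$ contribute at most $\int_0^\lambda\log(1+\mu/x)\,dx=O(\mu)$ in the first case, and at most $\mu$ in the second.

It remains to check the cost. We have $\sum_{j<j_0}y_j=O(\log\log k)$. For $j\ge j_0$,
\[
y_j\le\frac{\log(j/\lambda)}j-\frac\eta j+\frac\mu{j^2},
\]
and $\sum_{j\ge j_0}\mu/j^2=O(1)$. Also, $\sum_jjy_j=O(k\log k)=o(N\log k)$. The cost is therefore at most
\[
N\sum_jy_j+\sum_jjy_j+k\le N\big(F-\eta H+o(\log k)\big)\le Q
\]
for large $k$. Letting $\eta\to0$ completes the proof of \eqref{eq:goal}.
\end{proof}

The upper bounds in Theorem~\ref{thm:every} also cover sampling with replacement and sampling from all of $\cX$, since both increase the chance of a miss. For \textsc{Stochastic-Greedy} with $r=\lceil\frac mk\log\frac1\epsilon\rceil$, fixed $\epsilon$, and large $k\le m/2$, the bound \eqref{eq:fixed} is $e^{-\Omega(k)}$, compared with $O(1/k)$ in \cite{hvd}. The choice $\epsilon=k^{-a}$ with $a>1$ for \textsc{Psg} in \cite[Theorem 3]{hvd} costs $(a+o(1))m\log^2k$ queries. This is more than twice the threshold attained by \eqref{eq:schedule}.

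\section{Analysis under a Margin Condition}\label{sec:margin}
In the instance \eqref{eq:hard}, the correct choice wins each iteration only narrowly. We now ask whether the lower bound persists when approximately greedy choices are good enough.

\begin{definition}
For $\rho\ge1$, adding $j$ to $\cS$ is a \emph{$\rho$-greedy step} if $\rho f_j(\cS)\ge\max_{l\notin\cS}f_l(\cS)$. An instance has \emph{margin} $\rho$ if every sequence of $k$ such steps from $\emptyset$ ends at $\cS^\star$. It has \emph{range} $\kappa\ge1$ if $\max_lf_l(\emptyset)\le\kappa f_j(\cS)$ for all $\cS\subset\cS^\star$ and $j\in\cS^\star\setminus\cS$.
\end{definition}

\begin{theorem}\label{thm:margin}
Fix $c\ge1$ and $\rho\ge1$, and consider instances with $c_f\le c$ and margin $\rho$.
\begin{enumerate}
\item If $\rho>c$, a deterministic algorithm succeeds on every such instance of range $\kappa$ using at most
\[
m\Big(2+\Big\lceil\frac{\log\kappa}{\log(\rho/c)}\Big\rceil\Big)
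\]
queries.
\item If $\rho<c$, there is a constant $D=D(\rho,c)$ with the following property. For $k\le m/9$, every $Q$-query algorithm succeeds with probability at most
\[
2^{-k/D}\exp\big(5D(Q+1)/m\big)
\]
on some such instance whose gains all lie in $[1,c]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, compute $M=\max_jf_j(\emptyset)$. In pass $l=0,1,\dots$, scan the unselected elements and add each one whose current gain is at least $\tau_l=M(c/\rho)^l$. Stop after $k$ additions. In pass $0$, all gains are at most $cM\le\rho\tau_0$. In pass $l\ge1$, every unselected element was rejected in the previous pass, so its gain is at most $c\tau_{l-1}=\rho\tau_l$. All steps are therefore $\rho$-greedy, and only elements of $\cS^\star$ are added. The first pass with $\tau_l\le M/\kappa$ adds all that remain. Each pass costs at most $m$ queries.

We prove the second part in four steps.

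\emph{Construction.} Put
\[
\beta=\frac{\rho+c}2,\qquad L=\Big\lceil\frac{\beta-1}{c-\beta}\Big\rceil,\qquad b=2L,\qquad D=2b+2.
\]
Draw $\sigma$ and define $\cA_i$ as before, with $\cA_0=\emptyset$. For $1\le t\le\lceil k/b\rceil$, let $\cB_t=\cA_{\min\{tb,k\}}$, and define
\begin{equation}\label{eq:pen}
\begin{gathered}
\pi_t(\cS)=|\cS\setminus\cB_t|+\frac1L\big((t-1)b-|\cS\cap\cB_t|\big)_+,\qquad
\pi(\cS)=\min\big\{2,\ \min_t\pi_t(\cS)\big\},\\
f(\cS)=\beta|\cS|-(\beta-1)\pi(\cS).
\end{gathered}
\end{equation}
Then $f(\emptyset)=0$. Adding an element changes each $\pi_t$, and hence $\pi$, by an amount in $[-1/L,1]$. All gains thus lie in $[1,\beta+(\beta-1)/L]\subseteq[1,c]$, so $c_f\le c$. We have $\pi(\cA_k)=0$, while every other set of size $k$ has $\pi\ge1$. Hence $\cS^\star=\cA_k$.

\emph{Margin.} Since $\pi(\cS)<1$ implies $\cS\subseteq\cA_k$, it suffices to show that $\rho$-greedy steps preserve this inequality. Let $|\cS|<k$ and $\pi(\cS)<1$. If $t$ is the least index with $\cS\subseteq\cB_t$, then
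\[
\pi(\cS)=\pi_t(\cS)=\big((t-1)b-|\cS|\big)_+/L.
\]
Adding an element of $\cB_t\setminus\cS$ does not increase $\pi$. If $\cS=\cB_t$, adding an element of $\cB_{t+1}\setminus\cS$ leaves $\pi=0$. So some gain is at least $\beta>\rho$. A $\rho$-greedy choice $j$ therefore has gain greater than $1$, that is,
\begin{equation}\label{eq:step}
\pi(\cS+j)<\pi(\cS)+1.
\end{equation}
If $\pi(\cS)=0$ or $j\in\cB_t$, then $\pi(\cS+j)<1$, as required.

Otherwise, $|\cS+j|\le(t-1)b$ and $j\notin\cB_t$. For $t'\le t$ we have $\pi_{t'}(\cS+j)=\pi_{t'}(\cS)+1$, and for $t'>t$ we have $\pi_{t'}(\cS+j)\ge b/L=2$. This contradicts \eqref{eq:step}, so the instance has margin $\rho$.

\emph{Information in a query.} Put $\ell(\cS)=\min\{k,|\cS|+2b\}$. We maintain a revealed prefix $\sigma_1,\dots,\sigma_\ell$, initially empty. Call a query $\cS$ a \emph{hit} if
\[
|\cS\setminus\cA_{\ell(\cS)}|\le1
\quad\text{and}\quad
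\cS\cap(\cA_{\ell(\cS)}\setminus\cA_\ell)\ne\emptyset.
\]
On a hit, extend the revealed prefix to length $\ell(\cS)$. Otherwise leave it unchanged.

We claim that after this update, $f(\cS)$ can be computed from the revealed prefix by replacing each $\cB_t$ in \eqref{eq:pen} with $\cB_t\cap\cA_\ell$. The replacement cannot decrease any $\pi_t$, so the claim is clear if $\pi(\cS)=2$. Suppose instead that $\pi(\cS)=\pi_t(\cS)<2$. Then $|\cS\setminus\cB_t|\le1$ and $tb<|\cS|+2b$. Hence $\cB_t\subseteq\cA_{\ell(\cS)}$, and the first condition for a hit holds. Whether or not the second holds, $\cS\cap\cA_{\ell(\cS)}\subseteq\cA_\ell$ after the update. The replacement thus leaves $\pi_t(\cS)$ unchanged, which proves the claim.

Now fix a prefix of length $\ell$ and a query $\cS$, and let the rest of $\sigma$ be uniform. Write $g=\ell(\cS)-\ell$, $u=|\cS\setminus\cA_\ell|$, and $v=\max\{1,u-1\}$. A hit requires $g,u\ge1$. It also requires at least $v$ of these $u$ elements to lie in a uniformly random $g$-subset of $\cX\setminus\cA_\ell$. We have $g\le u+2b\le Dv$ and $g/(m-k)\le1/8$. A union bound gives
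\begin{equation}\label{eq:hit}
2^{g/D}\Pr(\text{hit})
\le2^v(v+1)\Big(\frac g{m-k}\Big)^v
\le\frac D{m-k}\cdot\frac{2v(v+1)}{4^{v-1}}
\le\frac{4D}{m-k}\le\frac{5D}m.
\end{equation}

\emph{Counting runs.} By averaging, it suffices to treat a deterministic algorithm that makes exactly $Q$ queries. Regard its output as query $Q+1$. A successful run then ends with $\ell=k$.

Fix $\mathcal J\subseteq\{1,\dots,Q+1\}$, and consider the following simulation. At times outside $\mathcal J$, it answers using the replacement formula and the current prefix, without testing for a hit. At times in $\mathcal J$, it aborts unless the query is a hit; on a hit, it extends the prefix and then answers. If the hits of the true run occur exactly at the times in $\mathcal J$, the simulation coincides with that run.

Until the simulation aborts, its history depends only on the revealed prefix. The rest of $\sigma$ is therefore conditionally uniform, and \eqref{eq:hit} applies at each time in $\mathcal J$. For the final prefix length $\ell$, this yields
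\[
\mathbb E\big[2^{\ell/D}\,\ind(\text{no abort})\big]\le(5D/m)^{|\mathcal J|}.
\]
The probability of success with hit times $\mathcal J$ is thus at most $2^{-k/D}(5D/m)^{|\mathcal J|}$. Summing over $\mathcal J$ gives $2^{-k/D}(1+5D/m)^{Q+1}$, which proves the second part.
\end{proof}

For a fixed range $\kappa\ge c$, Theorem~\ref{thm:margin} places a transition at $\rho=c$. Above it, $O(m)$ queries suffice. Below it, any algorithm with $Q+1\le mk/(10D^2)$ has worst-case success probability at most $e^{-k/(6D)}$, although \textsc{Greedy} succeeds with at most $mk$ queries.

The construction also shows that the order $mk$ for submodular functions does not depend on real-valued answers. With $\rho=1$ and $c=3$, the function \eqref{eq:pen} is integer-valued and has gains in $[1,3]$. Adding $|\cS|(2m+1-|\cS|)$ makes it submodular without changing the optimum, the runs of \textsc{Greedy}, or the information in a query. The resulting instances lie in $\cG(m,k)$ and have $O(\log m)$-bit values.

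\section{Application to Sparse Support Selection}\label{sec:app}
Let $\mathbf A\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries and columns $\ba_j$, and let $\mathbf y=\mathbf A\mathbf x$. Support selection maximizes $f(\cS)=\|\bP_\cS\mathbf y\|_2^2$, where $\bP_\cS$ projects onto the span of the columns indexed by $\cS$. Rapidly decaying signals are known to favor greedy pursuit \cite{dw}. We show that they have the opposite effect on its sampled versions.

\begin{proposition}\label{prop:sparse}
Fix $m$, $k$, $n\ge2k$, and a schedule of cost $Q$. Let $x_j=\zeta^j$ for $j\le k$ and $x_j=0$ otherwise. As $\zeta\downarrow0$, the success probability of \textsc{Greedy} tends to one, whereas \textsc{Sampled-Greedy} satisfies
\[
\limsup_{\zeta\downarrow0}\Pr(\cS^{(k)}=\cS^\star)
\le\prod_{i=0}^{k-1}\frac{r_i+k-i}{m-i}\le\frac{(Q/k+k)^k}{(m)_k}.
\]
\end{proposition}

\begin{proof}
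The columns are exchangeable, so we may instead put $x_{\sigma_t}=\zeta^t$, with $\sigma$ uniform and independent of $\mathbf A$. Almost surely, every set of at most $2k$ columns is linearly independent, so the support is the unique optimum.

For $\cS\subsetneq\cS^\star$, call the first entry $l=\sigma_t$ of $\sigma$ outside $\cS$ the \emph{leader}. For $j\notin\cS$,
\[
\zeta^{-2t}f_j(\cS)\longrightarrow\|(\bP_{\cS+j}-\bP_\cS)\ba_l\|_2^2.
\]
For $j=l$, the limit is the squared norm of the Gaussian vector $(\mathbf I-\bP_\cS)\ba_l$. The other limits are its squared projections onto distinct lines that are independent of $\ba_l$. Almost surely, the limits are therefore distinct, and the leader has the largest one.

There are finitely many pairs $(\cS,j)$. Hence, for almost every $\mathbf A$ and all sufficiently small $\zeta$, the algorithm follows the limiting scores up to and including its first error. By bounded convergence, it suffices to study this limiting rule. Under it, \textsc{Greedy} always selects the leader and succeeds.

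Suppose that \textsc{Sampled-Greedy} has made no error before iteration $i$. Its sample contains the leader $l$ with probability at most $r_i/(m-i)$. Condition on $\mathbf A$, on the absence of earlier errors, and on all samples and leaders through iteration $i$. These data determine the choices through iteration $i$. They are unchanged if the indices outside $\cS^{(i)}+l$ are relabeled in $\sigma$, because all earlier leaders lie in $\cS^{(i)}+l$.

The other $k-i-1$ support indices are thus uniform among the $m-i-1$ indices outside $\cS^{(i)}+l$. A choice other than the leader is correct with probability at most $(k-i-1)/(m-i-1)\le(k-i)/(m-i)$. Iteration $i$ is therefore correct with probability at most $(r_i+k-i)/(m-i)$. Multiplying these bounds and applying the inequality of arithmetic and geometric means proves the claim.
\end{proof}

The upper bound has the same proof for sampling with replacement or from all of $\cX$. It also holds for the orthogonal matching pursuit score. The rescaled limits of that score, $|\ba_j^\top(\mathbf I-\bP_\cS)\ba_l|/\|\ba_j\|_2$, are almost surely distinct and again depend on the signal only through the leader.

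For \textsc{Psg} with $m=k^2$ and $\epsilon=k^{-2}$, the bound is $(O(k^{-1}\log^2k))^k$ for every $n\ge2k$. The recovery theorem in the supplement of \cite{hvd}, which is stated for arbitrary sparse signals, therefore needs an additional assumption on the signal. Its proof bounds the correlation of the residual with the sampled support columns using their least singular value. That step requires the residual to lie in the span of those columns.

\section{Conclusion}\label{sec:conc}
We studied the cost of identifying an optimal subset on instances that \textsc{Greedy} solves. The failure established in \cite{hvd} for uniform sampling extends to all randomized algorithms, and fixed-size sampling is minimax optimal up to ten samples per iteration for $6k\le r\le m-k+1$. On the most favorable instances, the best schedule has a sharp threshold at $(\frac12+o(1))m\log^2k$ queries. With bounded range, a margin above the weak-submodularity constant permits linear cost, while any fixed margin below it leaves the cost of order $mk$.

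Two questions remain open. For sample sizes below $6k$, our bounds determine the minimax probability only up to a factor $e^{O(k)}$. For $c>1$, the query complexity at the critical margin $\rho=c$ is not determined by Theorem~\ref{thm:margin}.

\appendices
\section{Auxiliary Lemma}
\begin{lemma}\label{lem:aux}
If $r\ge6k$, then
\[
\sum_{s=1}^k\ \sum_{\substack{g_1+\dots+g_s=k\\ g_l\ge1}}\Big(\frac re\Big)^s\prod_{l=1}^sg_l!
\le\Big(\frac re\Big)^k\Big(1+\frac{10}r\Big)^{k-1}.
\]
\end{lemma}

\begin{proof}
Put $u_g=g!\,(e/r)^{g-1}$. Then $u_1=1$, $u_2=2e/r$, and $u_{g+1}/u_g\le e/6$ for $g<k$. Hence
\[
1\le U:=\sum_{g=1}^ku_g\le1+\frac{2e}{r(1-e/6)}\le1+\frac{10}r.
\]
The sum in the lemma equals $(r/e)^kZ_k$, where $Z_0=1$ and $Z_n=\sum_{g=1}^nu_gZ_{n-g}$. Since $Z_1=1$ and $Z_n\le U\max_{j<n}Z_j$ for $n\le k$, induction gives $Z_k\le U^{k-1}$.
\end{proof}

\end{document}
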